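\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title[Optimal growth in the reduced Kawasaki decision process]{Optimal Growth in the Reduced Kawasaki Decision Process: Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Baldassarri and de Jongh modelled the control of low--temperature Kawasaki dynamics by a discounted Markov decision process on rectangular clusters, and characterized its optimal policies for a time reward and for an energy reward. We give short proofs for this reduced process, in which closed formulas for the value functions and one linear inequality replace fourteen separately verified relations. For the time reward we obtain their characterization, amended at the $2\times2$ cluster, where the prescribed actions are not available. For the energy reward we obtain their characterization under the transition probabilities used in their proof, which omit the sliding of a bar around a corner. If sliding is kept, as in their definition of the process, and the box has side at least $6$, we show that this second characterization is correct only for the discount factor $7/19$. We determine the optimal policies with sliding for every discount factor in $(0,1)$. They still use a corner move whenever one is available.
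\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A lattice gas under Kawasaki dynamics at low temperature leaves its metastable state by forming a critical droplet, after a time that is exponentially large in the inverse temperature \cite{BdH,dHOS}. One may ask how a controller who is allowed to move particles should make such a droplet grow. For the Ising model with spin--flip dynamics, de Jongh, Boucherie and van Lieshout \cite{JBL} posed this question as a Markov decision process (MDP) and solved an auxiliary MDP whose states are rectangles. Growth from two seeds was studied by de Jongh, Spitoni and Cirillo \cite{JSC}.

Baldassarri and de Jongh \cite{BJ} constructed an auxiliary MDP for Kawasaki dynamics. Here the controller tries to add a row or a column to a rectangle by pulling out one particle, either from a flat part of the boundary or from a corner. The first move succeeds more often, and the second costs less energy. Their main results, \cite[Theorems 2.2 and 2.3]{BJ}, list all the optimal policies: these use flat moves when the reward measures time, and corner moves when it measures energy. Their proofs, the only earlier ones that we know of, reduce the Bellman equations to fourteen relations between values at nearby states. Most of these are then verified by inductions, some of them nested, starting from explicit rational functions of the discount factor $\lambda$.

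\subsection{Main contributions}

We treat the repetition of an action until it succeeds as a single step. For the time reward, such a step multiplies the value by a constant, and the value function is a product over the two sides of the rectangle. For the energy reward, we first shift all rewards so that corner moves are free. A corner step is then again a multiplication, and one linear inequality, \eqref{eq:key} below, excludes every action that is not optimal. Each proof takes less than half a page.

One of the statements needs a correction. In the MDP defined in \cite{BJ}, certain corner moves cause a bar of particles to slide around the corner. The proof of \cite[Theorem 2.3]{BJ} uses recursions from which this transition is absent. We prove that theorem for the MDP described by these recursions. With sliding it cannot be proved as stated, because it is false for every $\lambda\neq7/19$ in a box of side at least $6$. We therefore also find the optimal policies with sliding, for all $\lambda\in(0,1)$. This additional result is not used in the two short proofs.

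The model and the policies in Theorems \ref{thm:time} and \ref{thm:energy} are due to \cite{BJ}. The removal of self--transitions is a standard device, which underlies the Jacobi form of value iteration \cite[Section 6.3]{Put}. Our product formula is an instance of the relation between values and hitting times in \cite[Corollary 2.3]{JBL}. Lemma \ref{lem:swap} is an interchange argument of the kind used in stochastic scheduling, see for example \cite{NTW}.

\subsection{Outline}
Section \ref{sec:model} contains the definitions and the statements. The short proofs occupy Sections \ref{sec:reduce}--\ref{sec:energy}, and the correction is proved in Section \ref{sec:slide}. We close with some comments in Section \ref{sec:concl}.

\section{Model and results}\label{sec:model}

\subsection{The Markov decision process}

Consider an MDP with a finite state space $S$, finite action sets $A(s)$, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$ and discount factor $\lambda\in(0,1)$. By a \emph{policy} we mean a stationary deterministic one, that is, a choice of $d(s)\in A(s)$ for each $s\in S$. Its value at $s$ is $\E_s[\sum_{t\ge0}\lambda^t r(X_t,d(X_t))]$, where $(X_t)$ is the resulting Markov chain started at $s$. A policy is \emph{optimal} if it maximizes the value at every state. The following textbook fact is the only outside result that we use.

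\begin{thm}[{\cite[Section 6.2]{Put}}]\label{thm:bellman}
The optimal value function is the unique solution of the Bellman equations
\begin{equation}\label{eq:bellman}
v(s)=\max_{a\in A(s)}\Big\{r(s,a)+\lambda\sum_{s'\in S}P(s'|s,a)v(s')\Big\},\qquad s\in S.
\end{equation}
A policy $d$ is optimal if and only if $d(s)$ attains this maximum for every $s$.
\end{thm}

We call an action \emph{optimal at $s$} if it attains the maximum.

\subsection{The auxiliary MDP}

We take the auxiliary MDP of \cite[Section 2.3]{BJ} as our definition of the model. Fix the side $L\ge4$ of a periodic box, and put $n=L-2$ and
\[
S=\{2,\dots,n,L\}^2,\qquad R=\{2,\dots,n\}^2.
\]
The state $(i,j)$ is a rectangular cluster of width $i$ and height $j$, and $(L,L)$ is the full box. The side length following $k$ is denoted by $k^+$, so that $k^+=k+1$ for $k<n$ and $n^+=L$.

The state $(L,L)$ is absorbing, with a single action $0$. Elsewhere, the \emph{flat} action $b_1$ is available if $i\ge3$ and $j\le n$, the flat action $b_2$ is available if $j\ge3$ and $i\le n$, and the \emph{corner} actions $b_1',b_2'$ are available on $R$. In particular, there is a choice of action only on $R$.

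An action either succeeds, or fails and leaves the state unchanged. At $(i,j)$, the actions $b_1$ and $b_1'$ succeed with probabilities $p_j$ and $p_j'$ respectively, where
\[
(p_k,p_k')=\Big(\frac57,\frac12\Big)\quad\text{for }k<n,\qquad (p_n,p_n')=\Big(\frac67,\frac23\Big).
\]
A success leads to $(i,j^+)$, with one exception: if $j<i$, then with probability $q\in[0,1)$ a successful $b_1'$ leads to $(i-1,j+1)$ instead. We call this a \emph{slide}. The rules for $b_2$ and $b_2'$ are obtained by exchanging the two coordinates. The transition probabilities \cite[(2.18)--(2.27)]{BJ} are those with $q=1/3$.

The \emph{time reward} $r_1$ equals $1$ at $(L,L)$ and $0$ elsewhere. The \emph{energy reward} $r_2$ charges $U>0$ for each broken bond: it equals $-3U$ for a flat action, $-2U$ for a corner action, and $0$ at $(L,L)$.

Throughout the paper we write
\[
\theta(p)=\frac{\lambda p}{1-\lambda+\lambda p},\qquad \alpha_k=\theta(p_k),\qquad \gamma_k=\theta(p_k'),
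\]
and we abbreviate $\alpha=\theta(5/7)$ and $\gamma=\theta(1/2)$. Since $\theta$ is increasing, $0<\gamma_k<\alpha_k<1$. We also set
\[
g(L)=1,\qquad g(k)=\alpha^{n-k}\alpha_n\quad(k\le n),\qquad f_k=3g(k)-1 .
\]
Thus $g$ is positive and strictly increasing, and $g(k)=\alpha_k\,g(k^+)$.

\subsection{Main results}

In all statements, $L\ge4$ and $\lambda\in(0,1)$.

\begin{thm}\label{thm:time}
Let the reward be $r_1$ and let $0\le q<1$. A policy is optimal if and only if it selects a flat action at every state of $R\setminus\{(2,2)\}$.
\end{thm}

For $q=1/3$ this is \cite[Theorem 2.2]{BJ}. That statement also prescribes a flat action at $(2,2)$, where none is available. At this state both corner actions are optimal.

\begin{thm}\label{thm:energy}
Let the reward be $r_2$ and let $q=0$. A policy $d$ is optimal if and only if, for all $(i,j)\in R$,
\begin{equation}\label{eq:policy}
d(i,j)\in
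\begin{cases}
\{b_1'\},&\text{if } j<i=n,\\
\{b_2'\},&\text{if } i<j=n,\\
\{b_1',b_2'\},&\text{otherwise.}
\end{cases}
\end{equation}
\end{thm}

These are the policies of \cite[Theorem 2.3]{BJ}, where we read the two overlapping cases at $(n,n)$ as allowing either corner action. In \cite[Section 3.2]{BJ}, the value of using $b_1'$ at a state with $j<i$ is computed from
\[
v(i,j)=-\frac{4U}{2-\lambda}+\frac{\lambda}{2-\lambda}\,v(i,j+1),
\]
which is the recursion for $q=0$. The difference between $q=0$ and $q=1/3$ matters, as one can check by hand.

\begin{rem}
Let $q=1/3$ and $L\ge5$, and start at $(n,n-1)$. Under \eqref{eq:policy}, the chain stays in $\{(n,n-1),(n-1,n)\}$ until it jumps to $(n,n)$, which has probability $1/3$ at each step. The expected undiscounted energy spent in filling the box is therefore $(2\cdot3+2\cdot\frac32+3\cdot\frac76)U=12.5\,U$. Using $b_2'$ at $(n,n-1)$ instead costs $(2\cdot\frac32+3\cdot\frac75+3\cdot\frac76)U=10.7\,U$. By monotone convergence, the policies \eqref{eq:policy} are not optimal when $\lambda$ is close to $1$.
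\end{rem}

To state the result with sliding, let $0<q<1$ and define $\rho$ and $\sigma$ by
\begin{equation}\label{eq:rho}
\rho=\gamma(1-q+q\rho),\qquad \sigma=\gamma(1-q+q\gamma).
\end{equation}
Then $\rho=\gamma(1-q)/(1-\gamma q)$, and hence $0<\rho<\sigma<\gamma$. Put $\sigma_{n-1}=\rho$, $\sigma_j=\sigma$ for $j<n-1$, and
\[
D_j=f_j-\sigma_jf_{j+1},\qquad 2\le j<n.
\]

\begin{thm}\label{thm:slide}
Let the reward be $r_2$ and let $0<q<1$. No flat action is optimal at a state of $R$, and both corner actions are optimal at each $(i,i)\in R$. At a state $(i,j)\in R$ with $j<i$ the following holds, the case $i<j$ being symmetric.
\begin{itemize}
\item[(i)] If $\lambda<7/19$, then $b_1'$ is the only optimal action.
\item[(ii)] If $\lambda=7/19$, then the optimal actions are those in \eqref{eq:policy}.
\item[(iii)] Let $\lambda>7/19$. If $i=n$, then $b_1'$ is optimal if and only if $D_j\le0$, and $b_2'$ is optimal if and only if $D_j\ge0$. If $i<n$, then $b_2'$ is optimal, and $b_1'$ is optimal if and only if $i\ge j+2$ and $D_j\le0$.
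\end{itemize}
In particular, for $L\ge6$, condition \eqref{eq:policy} characterizes the optimal policies if and only if $\lambda=7/19$.
\end{thm}

\section{Proof of the main results}\label{sec:proof}

\subsection{Removing the failed attempts}\label{sec:reduce}

Write $w=(1-\lambda)v$. For an action $a$ at $s\ne(L,L)$, let $p$ be its success probability, let $Y$ be the state reached given success, and put
\[
Q(s,a)=(1-\theta(p))\,r(s,a)+\theta(p)\,\E[w(Y)].
\]
Then
\[
(1-\lambda)r(s,a)+\lambda(1-p)w(s)+\lambda p\,\E[w(Y)]-w(s)=(1-\lambda+\lambda p)\big(Q(s,a)-w(s)\big).
\]
Since $1-\lambda+\lambda p>0$, the equations \eqref{eq:bellman} are equivalent to
\begin{equation}\label{eq:reduced}
w(L,L)=r((L,L),0),\qquad w(s)=\max_{a\in A(s)}Q(s,a)\quad\text{for }s\ne(L,L),
\end{equation}
with the same maximizing actions. By Theorem \ref{thm:bellman}, it is enough to exhibit a solution of \eqref{eq:reduced} and read off these actions. We write $Q(a)$ when the state is clear.

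\subsection{Proof of Theorem \ref{thm:time}}\label{sec:time}

Take
\[
w(i,j)=g(i)g(j)\quad\text{for }(i,j)\ne(2,2),\qquad w(2,2)=\gamma_2\,g(2)g(2^+).
\]
Then $w(L,L)=1$, and both actions at $(2,2)$ have $Q=w(2,2)$. At every other state a flat action is available, and no success leads to $(2,2)$. A slide can only decrease the product $g(i)g(j^+)$, because $g$ is increasing. Hence, whenever these actions are available,
\[
Q(b_1)=\alpha_j\,g(i)g(j^+)=w(i,j),\qquad Q(b_1')\le\gamma_j\,g(i)g(j^+)<w(i,j).
\]
The same holds for $b_2$ and $b_2'$ by symmetry. So $w$ solves \eqref{eq:reduced}, and the maximizing actions are the stated ones. \qed

\subsection{Proof of Theorem \ref{thm:energy}}\label{sec:energy}

Replace $r_2$ by $2+r_2/U$. This applies one increasing affine map to the values of all policies, so it preserves optimality. Now a corner action earns $0$, a flat action earns $-1$, and the full box earns $2$. If the side to be extended has length $k$ and $x=\E[w(Y)]$, then $Q=\gamma_kx$ for a corner action, while for a flat action $Q$ equals
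\[
F_k(x):=\alpha_k(x+1)-1.
\]
We claim that
\begin{equation}\label{eq:key}
F_k(x)<\gamma_kx\qquad\text{for all }x\le2.
\end{equation}
Since $\alpha_k>\gamma_k$, it suffices to take $x=2$. The claim then reads $2(1-\gamma_k)<3(1-\alpha_k)$, that is, $2(1-\lambda+\lambda p_k)<3(1-\lambda+\lambda p_k')$. This holds because $2p_k<3p_k'$, namely $\frac{10}7<\frac32$ and $\frac{12}7<2$.

Put $c=\gamma_nf_n$ and take
\[
w(L,k)=w(k,L)=f_k,\qquad w(i,j)=\gamma^{2n-i-j}c\quad\text{for }(i,j)\in R.
\]
Clearly $w\le2$. Since $f_L=2$ and $f_k=F_k(f_{k^+})$, the equations \eqref{eq:reduced} hold outside $R$. Moreover, \eqref{eq:key} gives $f_j<\gamma f_{j+1}$ for $j<n$, and so
\begin{equation}\label{eq:early}
\gamma_nf_j<\gamma^{n-j}c\qquad\text{for }j<n.
\end{equation}
Let $(i,j)\in R$. If $i<n$, then $Q(b_2')=\gamma w(i+1,j)=w(i,j)$. If $i=n$, then $Q(b_2')=\gamma_nf_j$, which equals $w(n,j)$ for $j=n$ and is strictly smaller for $j<n$ by \eqref{eq:early}. Finally, $Q(b_2)<Q(b_2')$ by \eqref{eq:key}, since both actions lead to $(i^+,j)$. The symmetric statements hold for $b_1'$ and $b_1$. Hence $w$ solves \eqref{eq:reduced}, and the maximizing actions are exactly those in \eqref{eq:policy}. \qed

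\subsection{Proof of Theorem \ref{thm:slide}}\label{sec:slide}

We keep the shifted reward of Section \ref{sec:energy}. The values $f_k$ outside $R$ and the inequalities \eqref{eq:key} and \eqref{eq:early} do not depend on $q$.

\begin{lem}\label{lem:swap}
No flat action is optimal at a state of $R$.
\end{lem}

\begin{proof}
Let $w$ be the solution of \eqref{eq:reduced}. It is symmetric by uniqueness, and $w\le2$ because all rewards are at most $2$. Suppose that a flat action is optimal at $s=(i,j)\in R$. Choose such a state with $i+j$ maximal and, by symmetry, with $j\le i$. By \eqref{eq:key}, a flat action is strictly worse than the corner action in the same direction whenever the latter cannot slide. So $j<i$ and the action is $b_1$. With $e=(0,1)$ and $F(x)=\alpha(x+1)-1$, this gives $w(s)=F(w(s+e))$.

By maximality, a corner action $a$ is optimal at $s+e\in R$. If $s+e$ lies on the diagonal, we take $a=b_2'$, as we may by symmetry. Then $a$ has the same success probability $p$ at $s$ and at $s+e$, and its displacement $Z$ given success has the same law at both states. The state $s+Z$ is $(i^+,j)$ if $a=b_2'$. If $a=b_1'$, then $i\ge j+2$ and $s+Z$ is $(i,j+1)$ or $(i-1,j+1)$. In all cases $s+Z$ has width at least $3$ and height less than $n$. Thus $b_1$ is available there, and $w(s+Z)\ge F(w(s+e+Z))$.

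Let $\theta=\theta(p)$ and $x=\E[w(s+e+Z)]$, so that $w(s+e)=\theta x$. Since $F$ is affine and $\theta F(x)-F(\theta x)=(1-\theta)(1-\alpha)>0$, we obtain the contradiction
\[
w(s)\ge\theta\,\E[w(s+Z)]\ge\theta F(x)>F(\theta x)=w(s).\qedhere
\]
\end{proof}

By the lemma and the uniqueness in Theorem \ref{thm:bellman}, deleting the flat actions on $R$ changes neither the solution of \eqref{eq:reduced} nor the maximizing actions. It remains to solve \eqref{eq:reduced} on $R$ with corner actions only. In each case below we define $w(i,j)$ for $j\le i\le n$ and extend it symmetrically. On the diagonal we then have $Q(b_1')=Q(b_2')$. For $j<i$,
\begin{equation}\label{eq:slideQ}
Q(b_1')=\gamma\big[(1-q)\,w(i,j+1)+q\,w(i-1,j+1)\big].
\end{equation}
If $i=j+1$, a slide just transposes the rectangle, and \eqref{eq:slideQ} becomes
\begin{equation}\label{eq:near}
Q(b_1')-w(i,j)=(1-\gamma q)\big(\rho\,w(i,i)-w(i,j)\big).
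\end{equation}
The three cases of the theorem correspond to the sign of $c=\gamma_n(19\lambda-7)/(7-\lambda)$.

\medskip
\noindent\textbf{Case $\lambda<7/19$.}
Here $c<0$. Define $t_1=\rho$ and $t_{k+1}=\gamma(1-q+q\gamma\rho/t_k)$. If $\rho\le t_k<\gamma$, then $\rho<\gamma\rho/t_k\le\gamma$, so $\rho<t_{k+1}\le\sigma$ by \eqref{eq:rho}. Hence $\rho<t_k<\gamma$ for all $k\ge2$. Writing $k=i-j$, take
\[
w(i,j)=c\,(\gamma\rho)^{n-i}\,t_1\cdots t_k<0,
\]
where an empty product is $1$. For $k=1$, \eqref{eq:near} gives $Q(b_1')=w(i,j)$. For $k\ge2$ we have $w(i-1,j+1)=(\gamma\rho/t_{k-1})\,w(i,j+1)$, so \eqref{eq:slideQ} gives $Q(b_1')=t_k\,w(i,j+1)=w(i,j)$.

If $i<n$, then $Q(b_2')=\gamma w(i+1,j)=(t_{k+1}/\rho)\,w(i,j)$. This equals $w(i,j)$ for $k=0$ and is strictly smaller for $k\ge1$. If $i=n$, then $Q(b_2')=\gamma_nf_j$. This equals $w(n,n)$ for $k=0$, while for $k\ge1$ we get from \eqref{eq:early} that $\gamma_nf_j<\gamma^kc<t_1\cdots t_k\,c=w(n,j)$. This proves (i).

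\medskip
\noindent\textbf{Case $\lambda=7/19$.}
Here $c=0$, and we take $w=0$ on $R$. For $j\le i$, every corner action has $Q=0$, except that $Q(b_2')<0$ when $j<i=n$, by \eqref{eq:early}. This proves (ii).

\medskip
\noindent\textbf{Case $\lambda>7/19$.}
Here $c>0$. Define positive numbers by $u_n=c$ and $u_j=\max\{\gamma_nf_j,\ \sigma_ju_{j+1}\}$ for $j<n$, and take
\[
w(i,j)=\gamma^{n-i}u_j .
\]
The difference $Q(b_2')-w(i,j)$ is $0$ if $i<n$, and is $\gamma_nf_j-u_j$ if $i=n$. By \eqref{eq:slideQ} and \eqref{eq:near}, the difference $Q(b_1')-w(i,j)$ is a positive multiple of
\[
\sigma u_{j+1}-u_j\quad\text{if }i\ge j+2,\qquad\qquad \rho u_{j+1}-u_j\quad\text{if }i=j+1.
\]
This expression is $\sigma_ju_{j+1}-u_j$, unless $i=j+1<n$, in which case it is negative because $\rho<\sigma=\sigma_j$. By the definition of $u_j$, all these differences are nonpositive and at least one vanishes at each state. So $w$ solves \eqref{eq:reduced}.

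To obtain (iii), it remains to show that $\gamma_nf_j-\sigma_ju_{j+1}$ has the same sign as $D_j$. It is at most $\gamma_nD_j$, since $u_{j+1}\ge\gamma_nf_{j+1}$, and this settles the case $D_j<0$. Suppose that $D_j\ge0$. From
\[
D_k=(\alpha-\sigma_k)f_{k+1}-(1-\alpha)
\]
and $\alpha>\sigma_k$ we get $f_{j+1}>0$. As $f_k$ is increasing and $\sigma_k$ is nonincreasing, it follows that $D_k\ge0$ for $j\le k<n$. Descending from $k=n$, we find $u_k=\gamma_nf_k$ for $j\le k\le n$. Therefore $\gamma_nf_j-\sigma_ju_{j+1}=\gamma_nD_j$, which proves (iii).

\medskip
Finally, let $L\ge6$ and $\lambda\ne7/19$. By (i) and (iii), exactly one action is optimal at $(n-1,n-2)$, whereas \eqref{eq:policy} allows two. Together with (ii), this proves the last assertion. \qed

\section{Conclusions and future work}\label{sec:concl}

Theorems \ref{thm:time} and \ref{thm:energy} come down to two comparisons. A flat move needs fewer attempts per success, $1/p_k<1/p_k'$, and a corner move needs less energy per success, $2U/p_k'<3U/p_k$. Sliding does not alter the qualitative conclusion of \cite{BJ} that the energy reward favours corners, but it does affect which corner move should be made. For $\lambda<7/19$, the discounted cost $21U/(7-\lambda)$ of adding the last rows by flat moves exceeds the cost $2U/(1-\lambda)$ of making corner moves forever. The controller then gains from delay, and prefers the move that can slide.

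The optimal policy of the spin--flip MDP also changes at a critical discount factor, equal to $15/17$ \cite[Theorem 3.1]{JBL}. That process has more actions and transitions, and we have not examined whether the present approach shortens its analysis.

\end{document}
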